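# Bandits with Ranking Feedback: A Short Proof of the Instance-Independent Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit *bandits with ranking feedback*, where the learner sees the order of the empirical means of the arms but never their values. The main result of Maran et al. [2024] is that, with $n$ Gaussian arms and time horizon $T$, their algorithm R-LPE has regret at most $62n^4\log(T)^2\sqrt T$. Their proof compares random walks with Brownian motions and then estimates the exact law of the occupation time of a Brownian motion with drift. We give a short, self-contained proof in which a single application of Wald's identity replaces both steps. The algorithm is unchanged. The proof yields the smaller bound $13n^2\log(T)^{3/2}\sqrt T$, and it applies to all subgaussian rewards.

## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly chooses among arms with unknown reward distributions and is compared with the best arm [Lattimore and Szepesvári, 2020]. Most algorithms rely on numerical estimates of the means. In the *ranking feedback* model of Maran et al. [2024], these estimates are hidden and only their order is revealed.

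Maran et al. show that $\tilde{\mathcal O}(\sqrt T)$ regret is still attainable. Their algorithm, R-LPE (Ranking Logarithmic Phased Elimination), samples the active arms in turn. After $m$ samples of each, it discards any arm that has been ahead of some competitor fewer than $m^2/T$ times. The difficulty lies in bounding the probability that a better arm is discarded because of a worse one. Concentration shows that this is unlikely when their gap $\Delta$ is well above $m^{-1/2}$. However, the first test takes place at $m\approx\sqrt T$, so this observation only leads to a regret of order $T^{3/4}$. One needs an error probability of $\tilde{\mathcal O}(1/(\Delta\sqrt T))$ for *every* gap.

**Original contributions.** We give an elementary proof of the regret bound of R-LPE [Maran et al., 2024, Theorem 4]. The new step is to stop the difference of two reward sums when the better arm is ahead for the $k$-th time. At that moment the difference was nonpositive at most $k$ steps earlier, so it cannot be large, and Wald's identity turns this into the required error probability. The whole proof consists of three short lemmas and the usual bound on a maximum of subgaussian variables, all proved here. It also removes the Gaussian assumption, lowers the dependence on the number of arms from $n^4$ to $n^2$, and saves a factor $\sqrt{\log T}$.

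**Related works.** The closest work is Maran et al. [2024], which contains the only earlier proof of the theorem that we know of. We take from it the model, the algorithm, and the outline of the analysis: reading the lead counts as occupation times of random walks, treating wrong and late eliminations separately, and following a chain of eliminations from the optimal arm. The probabilistic core of that proof is a Brownian discretization (their Lemmas 4–5 and Corollary 5), the formula of Takács [1996], and two estimates of the resulting integrals (their Theorems 7–8). We use none of these, nor any discrete arcsine law. Liu et al. [2026] extend the feedback model to adversarial utilities and Plackett–Luce rankings, which is a different problem from the one studied here.

Our tools are classical. Applying the identity of Wald [1944] at the *first* positive time of a random walk is standard in the theory of ladder variables [Feller, 1971, Chapter XII]. Optional stopping is also a familiar way to estimate the probability that a walk keeps its sign, see, *e.g.*, [Ott and Velenik, 2025, Appendix A]. The bound on the expected maximum is a textbook one [Boucheron et al., 2013, Section 2.5]. Finally, the count by which we exclude cycles of simultaneous eliminations is the usual argument for the acyclicity of supermajority voting, see, *e.g.*, [Ferejohn and Grether, 1974, Greenberg, 1979].

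**Paper structure.** Section 2 fixes the model and the notation. Section 3 describes the algorithm, states the regret bound, and outlines the argument. Appendix A contains the complete proof.

## 2 Problem formulation

**Setting and interaction.** There are $n\ge2$ arms and $T\ge3$ rounds; for smaller $T$, the grid used by R-LPE is undefined. We write $[n]:=\{1,\dots,n\}$, and logarithms are natural. Let $X_{i,s}$, for $i\in[n]$ and $s\in[T]$, be independent random variables, where $X_{i,s}$ has distribution $\nu_i$ and mean $\mu_i$. Each round proceeds as follows.

- (i) The learner pulls an arm.
- (ii) If this is the $s$-th pull of arm $i$, the learner earns $X_{i,s}$ without observing it.
- (iii) The learner observes the arms sorted by decreasing empirical mean. Among tied arms, the one with the smaller index comes first.

We assume that the rewards are *$\sigma$-subgaussian* for some $\sigma>0$, that is,
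$$\mathbb E\big[e^{\lambda(X_{i,s}-\mu_i)}\big]\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R.$$
This covers Gaussian rewards of variance at most $\sigma^2$, as well as bounded rewards. The learner does not need to know $\sigma$.

**Policies and regret.** A policy selects each arm from the past pulls and rankings. Let $i^*$ be an arm with the largest mean, let $\Delta_i:=\mu_{i^*}-\mu_i$, and let $Z_i(T)$ be the total number of pulls of arm $i$. The expected regret, in its usual form [Lattimore and Szepesvári, 2020, Lemma 4.5], is
$$R_T=\mathbb E\Big[\sum_{i=1}^n\Delta_iZ_i(T)\Big].$$

## 3 Analysis in the stochastic setting

We first describe R-LPE in terms of the statistics that it uses, and then bound its regret.

### 3.1 The R-LPE algorithm

**Definition 1** (Lead counts). *For distinct arms $i,j$ and $0\le s\le T$, let*
$$G_{ij}(s):=\sum_{r=1}^s(X_{i,r}-X_{j,r}).$$
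*Arm $i$ **leads** arm $j$ at step $s\ge1$ if $G_{ij}(s)>0$, or if $G_{ij}(s)=0$ and $i<j$. We denote by $N_{ij}(m)$ the number of steps $s\in[m]$ at which $i$ leads $j$.*

These quantities are defined whether or not the corresponding pulls take place. When both arms have been pulled exactly $s$ times, $i$ leads $j$ at step $s$ if and only if the observed ranking puts $i$ above $j$.

**Definition 2** (Loggrid). *Let $K:=\lfloor\log T\rfloor$. The loggrid is $\mathcal L:=\{\ell_0,\dots,\ell_K\}$, where $\ell_h:=\lfloor T^{1/2+h/(2K)}\rfloor$. In particular, $\ell_0=\lfloor\sqrt T\rfloor$ and $\ell_K=T$.*

---

**Algorithm 1** R-LPE [Maran et al., 2024]

Start with the active set $S=[n]$. For $m=1,2,\dots$, until the $T$ rounds are used up:

1. *(Sweep $m$.)* Pull each arm of $S$ once, in index order.
2. From the ranking at the end of the sweep, obtain $N_{ij}(m)$ for all distinct $i,j\in S$.
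3. *(Test.)* If $m\in\mathcal L$, replace $S$ by
$$\{i\in S:\ N_{ij}(m)\ge m^2/T\ \text{ for all } j\in S\setminus\{i\}\}.$$

---

A sweep interrupted by the horizon is not followed by a test. Algorithm 1 is Algorithm 2 of Maran et al. with the rounds grouped into sweeps. Their *fair* timesteps are the ends of the sweeps, and their threshold $T^{2\alpha}$, with $\alpha=\log(m)/\log(T)-1/2$, equals $m^2/T$.

### 3.2 Instance-independent upper bound

**Theorem 1** (Instance-independent upper bound). *With $\sigma$-subgaussian rewards, Algorithm 1 satisfies*
$$R_T\le\sqrt T\sum_{i=1}^n\Delta_i+12\,\sigma n^2\log(T)^{3/2}\sqrt T .$$

*Proof.* (Sketch; the complete proof is in Appendix A.) One random variable $W$, with $\mathbb E[W]\le4\sigma\sqrt{\log T}$, bounds the noise of every walk $G_{ij}$ over every window of $k$ steps by $W\sqrt k$.

Suppose that $i$ is better than $j$ by $\Delta$. Stop $G_{ij}$ at its $k$-th lead, where $k=\lceil m^2/T\rceil$, or at step $m$ if that comes first. Let $u$ be the last step so far without a lead. The noise accumulated up to $u$ is at most $-\Delta u$, the noise after $u$ is at most $W\sqrt k$, and their sum has mean zero. Hence $\Delta\,\mathbb E[u]\le\sqrt k\,\mathbb E[W]$. If $i$ fails the test against $j$, then $u\ge m/2$, so this has probability at most $4\,\mathbb E[W]/(\Delta\sqrt T)$ (Lemma 1).

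The rest is deterministic. Eliminations form no cycle, so following them from $i^*$ leads to an arm $b$ that is never removed, and $\Delta_b$ is at most the total gap of the wrongly failed tests (Lemma 2). An arm worse than $b$ by $\Delta$ can lead $b$ at most $W^2/\Delta^2$ times, so it fails any test with $m>W\sqrt T/\Delta$ (Lemma 3). Adding the two costs gives the bound. $\square$

Theorem 4 of Maran et al. is stated for Gaussian noise, and its proof takes the variance to be one and the gaps to be at most one. Some normalization is necessary, since scaling all rewards scales the regret without changing any ranking. Their theorem is thus contained in the following corollary.

**Corollary 1.** *If the rewards are $1$-subgaussian and all gaps are at most one, then Algorithm 1 satisfies*
$$R_T\le13\,n^2\log(T)^{3/2}\sqrt T\le62\,n^4\log(T)^2\sqrt T.$$

*Proof.* Use $\sum_i\Delta_i\le n$ and $\log T\ge1$ in Theorem 1. $\square$

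We remark that a bound on the variance cannot replace the subgaussian assumption. Take $n=2$ and $T\ge4$. Let arm 1 pay $T^{1/4}$ with probability $T^{-1/2}$ and zero otherwise, and let arm 2 always pay $T^{-1/4}/2$. Both variances are at most one, and $\Delta_2=T^{-1/4}/2$. With probability $(1-T^{-1/2})^{\ell_0}\ge1/4$, the first $\ell_0$ rewards of arm 1 vanish. In that case, arm 1 is removed at the first test and arm 2 is pulled at least $T/2$ times. Thus $R_T\ge T^{3/4}/16$.

## References

- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, second edition, 1971.
- J. A. Ferejohn and D. M. Grether. On a class of rational social decision procedures. *Journal of Economic Theory*, 8(4):471–482, 1974.
- J. Greenberg. Consistent majority rules over compact sets of alternatives. *Econometrica*, 47(3):627–636, 1979.
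- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- M. Liu, Y. Chen, Z. Fan, G. Farina, A. Ozdaglar, and K. Zhang. Online learning and equilibrium computation with ranking feedback, 2026. arXiv:2603.19221.
- D. Maran, F. Bacchiocchi, F. E. Stradi, M. Castiglioni, N. Gatti, and M. Restelli. Bandits with ranking feedback. *Advances in Neural Information Processing Systems*, 37, 2024.
- S. Ott and Y. Velenik. Finite-time trajectorial estimates for inhomogeneous random walks, 2025. arXiv:2511.09274.
- L. Takács. On a generalization of the arc-sine law. *The Annals of Applied Probability*, 6(3):1035–1040, 1996.
- A. Wald. On cumulative sums of random variables. *The Annals of Mathematical Statistics*, 15(3):283–296, 1944.

## A Proof of the instance-independent upper bound

If $n>T$, each arm is pulled at most once and Theorem 1 is immediate. We therefore assume $n\le T$.

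### A.1 Bounding the noise

Let $M_{ij}(s):=G_{ij}(s)-(\mu_i-\mu_j)s$ be the centered walk, and define
$$W:=\max_{i\ne j}\ \max_{0\le u<v\le T}\ \frac{M_{ij}(v)-M_{ij}(u)}{\sqrt{v-u}}.$$
Since $M_{ji}=-M_{ij}$, we have $W\ge0$.

The maximum is over at most $n^2T^2\le T^4$ ratios. Each numerator is a sum of $2(v-u)$ independent centered $\sigma$-subgaussian variables, so each ratio $Y$ satisfies $\mathbb E[e^{\lambda Y}]\le e^{\lambda^2\sigma^2}$. For $\lambda>0$, using Jensen's inequality and bounding the maximum by the sum, we get
$$e^{\lambda\mathbb E[W]}\le\mathbb E[e^{\lambda W}]\le T^4e^{\lambda^2\sigma^2}.$$
Taking $\lambda=2\sqrt{\log T}/\sigma$ gives
$$\mathbb E[W]\le4\sigma\sqrt{\log T}.\tag{1}$$

### A.2 Proof of the filtering inequality

**Lemma 1** (Stopping lemma). *Let $\Delta:=\mu_i-\mu_j>0$, and let $m\in\mathcal L$ with $m\le T/2$. Then*
$$\Delta\cdot\mathbb P\big(N_{ij}(m)<m^2/T\big)\le\frac{4\,\mathbb E[W]}{\sqrt T}.$$

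*Proof.* We drop the subscripts $ij$ and set $k:=\lceil m^2/T\rceil$. Since $m\ge\lfloor\sqrt T\rfloor\ge\sqrt T/2$, we have $m^2/T\ge1/4$, and so $k\le4m^2/T$.

Let $\tau$ be the first step $s\le m$ with $N(s)=k$, and let $\tau:=m$ if there is none. The event $\{\tau\ge s\}$ depends only on the first $s-1$ increments of $M$. It is therefore independent of the $s$-th increment, which has mean zero. This gives Wald's identity:
$$\mathbb E[M(\tau)]=\sum_{s=1}^m\mathbb E\big[(M(s)-M(s-1))\,\mathbf 1\{\tau\ge s\}\big]=0.$$

Let $u$ be the last step in $[\tau]$ at which $i$ does not lead $j$, and let $u:=0$ if there is none. In both cases $G(u)\le0$, that is, $M(u)\le-\Delta u$. All the steps $u+1,\dots,\tau$ are leads, so $\tau-u\le N(\tau)\le k$. Since $W$ controls all windows simultaneously,
$$M(\tau)\le M(u)+W\sqrt{\tau-u}\le-\Delta u+W\sqrt k .$$
Taking expectations, we obtain
$$\Delta\,\mathbb E[u]\le\sqrt k\;\mathbb E[W]\le\frac{2m}{\sqrt T}\,\mathbb E[W].\tag{2}$$

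If $N(m)<m^2/T$, then $\tau=m$ and $u\ge m-N(m)>m-m^2/T\ge m/2$. Hence $\mathbb E[u]\ge\frac m2\,\mathbb P(N(m)<m^2/T)$, and the claim follows from (2). $\square$

### A.3 Regret bound

The next two lemmas hold for every realization of the rewards. We collect the gaps of all the tests that a better arm could fail in the random variable
$$D:=\sum_{(i,j):\,\mu_i>\mu_j}\ \ \sum_{m\in\mathcal L,\ m\le T/2}(\mu_i-\mu_j)\,\mathbf 1\{N_{ij}(m)<m^2/T\}.$$

**Lemma 2** (Survivor lemma). *Some arm $b$ with $\Delta_b\le D$ is never removed. In particular, the active set never becomes empty.*

*Proof.* Whenever an arm $i$ is removed, say after sweep $m$, draw one arrow $i\to j$ to an arm $j\ne i$ that took part in that sweep and has $N_{ij}(m)<m^2/T$. Both arms have been pulled $m$ times, so $m\le T/2$.

Suppose that the arrows contain a cycle of $c$ arms. The head of an arrow is never removed earlier than its tail. Hence all $c$ arms are removed after the same sweep $m$, and $cm\le T$. At each step $s\in[m]$, the highest ranked arm of the cycle leads its successor. Summing over the arrows of the cycle, we get the contradiction
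$$m\le\sum_{i\to j}N_{ij}(m)<c\,\frac{m^2}{T}\le m.$$

Thus the path of arrows starting from $i^*$, possibly of length zero, ends at an arm $b$ that is never removed. The differences $\mu_i-\mu_j$ along its arrows add up to $\Delta_b$, and the positive ones are distinct terms of $D$. $\square$

**Lemma 3** (Sampling lemma). *If arm $b$ is never removed, then every arm $j\neq b$ satisfies*
$$(\mu_b-\mu_j)\,Z_j(T)\le(\Delta_j+6W)\sqrt T.$$

*Proof.* Let $\Delta:=\mu_b-\mu_j$, so that $\Delta\le\Delta_j$. The claim is clear if $\Delta\le0$ or $Z_j(T)\le\ell_0$. Otherwise, since $\ell_K=T$, there is an $h$ with $\ell_h<Z_j(T)\le\ell_{h+1}$. Arm $j$ then passed the test against $b$ after sweep $\ell_h$.

If $j$ leads $b$ at step $s$, then $0\le G_{jb}(s)\le-\Delta s+W\sqrt s$, and so $s\le W^2/\Delta^2$. Therefore
$$\ell_h^2/T\le N_{jb}(\ell_h)\le W^2/\Delta^2,$$
which gives $\Delta\,\ell_h\le W\sqrt T$. Finally, $\log T<K+1\le2K$ implies $T^{1/(2K)}<e$, so $Z_j(T)\le\ell_{h+1}\le e(\ell_h+1)\le6\ell_h$. $\square$

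**Theorem 1** (Instance-independent upper bound). *With $\sigma$-subgaussian rewards, Algorithm 1 satisfies*
$$R_T\le\sqrt T\sum_{i=1}^n\Delta_i+12\,\sigma n^2\log(T)^{3/2}\sqrt T .$$

*Proof.* Let $b$ be the arm given by Lemma 2. Since $\sum_jZ_j(T)=T$, Lemmas 2 and 3 give
$$\sum_{j}\Delta_jZ_j(T)=T\Delta_b+\sum_{j\ne b}(\mu_b-\mu_j)Z_j(T)\le TD+\sqrt T\sum_j\Delta_j+6(n-1)W\sqrt T.$$
The sum defining $D$ involves at most $n(n-1)/2$ pairs. It involves at most $K\le\log T$ grid points, because $\ell_K=T$ is excluded. By Lemma 1,
$$T\,\mathbb E[D]\le2n(n-1)\log(T)\sqrt T\;\mathbb E[W].$$
Using $\log T\ge1$ and $2n(n-1)+6(n-1)\le3n^2$, we conclude that
$$R_T\le\sqrt T\sum_j\Delta_j+3n^2\log(T)\sqrt T\;\mathbb E[W].$$
The theorem follows from (1). $\square$
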